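# Oblivious Rounding and the Tensor Relaxation of Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the absolute value of a real form $f$ of degree $d\ge2$ over the unit sphere is equivalent to maximizing its multilinear form $F$ over $d$ spheres. We ask whether a feasible solution of the second problem can be converted into one of the first, with almost no loss, *without looking at $f$*. We give a randomized procedure that receives only unit vectors $x^1,\dots,x^d$ and a number $\varepsilon\in(0,1)$, and returns a unit vector $y$. For every fixed $f$, the inequality $|f(y)|\ge(1-\varepsilon)|F(x^1,\dots,x^d)|$ holds with probability at least $\varepsilon/(d^C\ln(2/\varepsilon))$, where $C$ is a very large absolute constant. The proof has two ingredients. A random subspace of dimension at most three gives a rounding whose loss is polynomial in $d$, and a martingale of pairwise averages reduces that loss to $1-\varepsilon$. We also show that the success probability must decay polynomially in $d$, and that, for linearly independent vectors, a deterministic procedure needs exponentially many evaluations of $f$ to guarantee any positive ratio.

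**Keywords:** polynomial optimization, tensor relaxation, randomized rounding, Banach's theorem.

**Mathematics Subject Classification:** 90C26, 15A69, 68W20, 46G25.

## 1 Introduction

A standard way to maximize a homogeneous polynomial $f$ of degree $d$ over the sphere is to replace $f(x)=F(x,\dots,x)$ by the multilinear function $F(x^1,\dots,x^d)$. This relaxation underlies many approximation algorithms [8, 9, 12, 17], as well as the Maximum Block Improvement (MBI) approach of Chen, He, Li and Zhang [6]. By a theorem of Banach [2], proved again in [6, 7], the maxima of $|f|$ and $|F|$ over unit vectors coincide. A method based on the relaxation must nevertheless end with a rounding step, which turns $d$ vectors into one.

Two kinds of rounding are known. The first uses the polarization identity
$$
d!\,F(x^1,\dots,x^d)=\mathsf E\Big[s_1\cdots s_d\,f\Big(\sum_i s_ix^i\Big)\Big],\tag{1}
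$$
where the $s_i$ are independent uniform signs. He et al. [9] use it to show that one of $2^{d-1}$ directions retains a fraction $d!/d^d$ of the value. These directions do not depend on $f$, but both their number and the loss in the guarantee are exponential in $d$. The weak decoupling of Bhattiprolu et al. [3] also involves factors exponential in the degree.

The second kind consults the tensor. The proof of equivalence in [6] repeatedly replaces two blocks by their normalized sum, and Algorithm KKT of that paper combines this step with MBI. Related arguments at optimal solutions appear in Pappas et al. [14] and Carando and Rodríguez [5]. If values of $F$ are available, one can round any feasible solution without loss, absorbing one block at a time by maximizing over a plane. For large $d$, however, $F$ may be much harder to evaluate than $f$. If $f$ is a product of $d$ linear forms, then $d!\,F(x^1,\dots,x^d)$ is a permanent, whose computation is #P-hard [18].

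We ask whether the advantages of the two kinds can be combined. *Is there a short list of directions, chosen without knowing $f$, one of which is essentially as good as the relaxed solution?* We prove that there is, if the list is random. For each fixed $f$, a list of $O(d^C\varepsilon^{-1}\ln(2/\varepsilon))$ directions contains, with probability $0.99$, a point with $|f(y)|\ge(1-\varepsilon)|F(x^1,\dots,x^d)|$. The length does not depend on the dimension. Thus polynomially many evaluations of $f$ suffice to nearly match a value that may be intractable to compute.

To our knowledge, no rounding based on polynomially many evaluations of $f$ was previously known to have even a subexponential loss. Our result is asymptotic in $d$. The exponent $C$ produced by the proof exceeds $10^8$, and we make no claim of practical efficiency. We also leave open the case $\varepsilon=0$, except when the vectors are sufficiently far from every plane.

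Section 2 fixes the notation and states the known results that we use. Section 3 constructs a rounding with polynomial loss. Section 4 turns the averaging step of [6] into a martingale and proves the main result, Theorem 4.3. Section 5 gives lower bounds and applications.

## 2 Notations and Models

Throughout, $d\ge2$, $f$ is a real form of degree $d$ on $\mathbb R^n$, and $F$ is the symmetric multilinear function with $f(x)=F(x,\dots,x)$. We extend $F$ to complex vectors by multilinearity, and $w^{\mathrm T}v$ never involves conjugation. As in Section 4.2 of [6], the models carry absolute values:
$$
(H)\quad\max_{\|y\|=1}|f(y)|,\qquad\qquad (T)\quad\max_{\|x^1\|=\dots=\|x^d\|=1}|F(x^1,\dots,x^d)|.
$$
The absolute value in $(H)$ is immaterial if $d$ is odd or $f$ is nonnegative.

An *oblivious rounding* assigns to each feasible solution $X=(x^1,\dots,x^d)$ of $(T)$ a random unit vector $y$, whose distribution does not depend on $f$. It has *ratio* $r$ and *success probability* $\delta$ if
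$$
\operatorname{Prob}\{|f(y)|\ge r|F(X)|\}\ge\delta\qquad\text{for all }X\text{ and }f .
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M(X):=\sum_ix^i(x^i)^{\mathrm T}$. They sum to $d$, and
$$
\tau=\tau(X):=\sum_{l\ge3}\lambda_l
$$
is the least sum of squared distances from the $x^i$ to a plane through the origin. For a subspace $V$, let $\|f\|_V$ be the maximum of $|f|$ on the unit sphere of $V$. A standard complex Gaussian vector $\xi$ has independent entries with $\mathsf E|\xi_i|^2=1$. For a random variable $Z$ and $p>0$, we write $\|Z\|_p=(\mathsf E|Z|^p)^{1/p}$.

We use three known results.

**(F1)** *Banach's theorem* [2, 6]. If $v^1,\dots,v^d\in V$, then $|F(v^1,\dots,v^d)|\le\|f\|_V\prod_i\|v^i\|$.

**(F2)** *Gaussian concentration* [4]. If $Y$ is a $\lambda$-Lipschitz real function of a standard real Gaussian vector, then $\operatorname{Var}Y\le\lambda^2$ and $\mathsf Ee^{Y}\le e^{\mathsf EY+\lambda^2/2}$.

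**(F3)** *Janson's inequality* [10, 11]. If $g$ is a holomorphic polynomial, $\xi$ is a standard complex Gaussian vector and $0<p<q<\infty$, then $\|g(\sqrt{p/q}\,\xi)\|_q\le\|g(\xi)\|_p$.

For $g$ of degree at most $j$, (F3) implies
$$
\|g(\xi)\|_q\le(q/p)^{j/2}\|g(\xi)\|_p.\tag{2}
$$
Indeed, for fixed $\xi$ the function $z\mapsto|z^jg(\xi/z)|^q$ is subharmonic. Its mean on $|z|=1$ is therefore at most its mean on $|z|=\sqrt{q/p}$. Take expectations, use the invariance of $\xi$ under multiplication by unit scalars, and apply (F3).

## 3 Oblivious Rounding with a Polynomial Loss

Fix the absolute constants
$$
A=2^{15}e^5,\qquad k=\lceil8eA\rceil,\qquad m=k+4 .
$$
We may assume $n\ge m$. Otherwise, append zero coordinates to the vectors and let $f$ ignore them. At the end, project the output back and normalize it, returning $x^1$ if the projection vanishes. This does not decrease $|f|$.

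For $a\in\mathbb C$ with $|a|\le1$, define on the circle $|z|=8$
$$
\psi_a(z)=\sum_{r\ge2}(-\bar a)^{r-1}(r-|a|^2)z^{-r},\qquad \rho_a(z)=1+2\operatorname{Re}\big(\bar a\,\psi_a(z)\big).
$$
We have $|\psi_a|\le\sum_{r\ge2}r8^{-r}<1/20$, and $\psi_a$ has mean zero. Hence $\rho_a\ge0.9$, and $\rho_a$ is a probability density with respect to normalized arc length.

**Algorithm SR: Subspace Rounding**

0. *(Splitting).* Let $L$ be spanned by orthonormal eigenvectors of $M(X)$ for $\lambda_1,\dots,\lambda_m$. Write $x^i=p^i+q^i$ with $p^i\in L$ and $q^i\perp L$. Let $Q$ be the matrix with columns $q^1,\dots,q^d$.
1. *(Leading part).* Independently draw $u$ uniformly from the unit sphere of $L$, and $w$ uniformly from the convex body
$$B=\{w\in L+\mathrm iL:\ |w^{\mathrm T}v|\le\|v\|\text{ for all }v\in\mathbb R^n\}.$$
Set $a_i=w^{\mathrm T}x^i=w^{\mathrm T}p^i$.
2. *(Remaining part).* Independently draw $\zeta_i$ with density $\rho_{a_i}$, for $i=1,\dots,d$, and a standard complex Gaussian $\xi\in\mathbb C^d$. Write $Q(\zeta+24\xi)=\alpha+\mathrm i\beta$ with $\alpha,\beta\in\mathbb R^n$.
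3. *(Output).* Return a uniformly distributed unit vector $y$ in $V=\operatorname{span}(u,\alpha,\beta)$.

**Theorem 3.1** *There is an absolute constant $C_0>0$ such that, for all $X$ and $f$, the output of Algorithm SR satisfies*
$$
\operatorname{Prob}\big\{|f(y)|\ge d^{-C_0}e^{\tau(X)/8}|F(X)|\big\}\ge d^{-C_0}.
$$

In particular, there is no loss when $\tau(X)\ge8C_0\ln d$.

### 3.1 Three Auxiliary Lemmas

The first lemma is a standard consequence of Markov's inequality for polynomials.

**Lemma 3.2** *Let $g$ be a complex-valued polynomial of degree at most $D$, where $D\ge1$, on a convex body $\Omega\subset\mathbb R^s$. A uniform point of $\Omega$ satisfies $|g|\ge\frac12\max_\Omega|g|$ with probability at least $(4D^2)^{-s}$.*

*Proof.* Let $z_*$ maximize $|g|$, and let $z\in\Omega$. By Markov's inequality, the derivative of $t\mapsto g((1-t)z_*+tz)$ on $[0,1]$ has modulus at most $2D^2|g(z_*)|$. For $t=1/(4D^2)$, the desired inequality therefore holds throughout $(1-t)z_*+t\Omega$. This set has relative volume $t^s$. $\square$

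The second lemma expands a form on $L$ into powers of complex linear functions that are bounded by one on the real sphere.

**Lemma 3.3** *For each integer $r\ge0$, there is a complex measure $\kappa_r$ on pairs $(w,u)$, with $w\in B$ and $u$ a unit vector of $L$, of total variation at most $(r+1)^{2m}$, such that*
$$
H(v^1,\dots,v^r)=\int h(u)\prod_{i=1}^r(w^{\mathrm T}v^i)\,d\kappa_r(w,u)\tag{3}
$$
*for every form $h$ of degree $r$ on $L$, with multilinear function $H$, and all $v^1,\dots,v^r\in L$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, by homogeneity and polarization, it suffices to obtain (3) when all $v^i$ equal a unit vector $v$.

We use standard facts about spherical harmonics [1, Chapter 5]. On the sphere of $L$, the forms of degree $r$ are the direct sum of the harmonic spaces $\mathcal H_l$ with $0\le l\le r$ and $l\equiv r\pmod 2$. Let $Z_l$ be the reproducing kernel of $\mathcal H_l$ for the uniform probability measure. Then
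$$
h(v)=\sum_l\int Z_l(v,u)h(u)\,du,\qquad Z_l(v,v)=\dim\mathcal H_l.\tag{4}
$$
Moreover, an element of $\mathcal H_l$ that is invariant under the orthogonal maps fixing $v$ is a multiple of $Z_l(v,\cdot)$.

Let $(e^1,e^2)$ be a uniformly random orthonormal pair in $L$, and put $z(v)=(e^1+\mathrm ie^2)^{\mathrm T}v$. Set $b=(r+l)/2$ and $c=(r-l)/2$. The function
$$
u\mapsto\mathsf E\big[z(v)^b\,\overline{z(v)}^{\,c}\,\overline{z(u)}^{\,l}\big]
$$
belongs to $\mathcal H_l$ and has the stated invariance. At $u=v$ it equals $\mu_b:=\mathsf E|z(v)|^{2b}$. Consequently,
$$
Z_l(v,u)=\frac{\dim\mathcal H_l}{\mu_b}\,\mathsf E\big[z(v)^b\,\overline{z(v)}^{\,c}\,\overline{z(u)}^{\,l}\big].\tag{5}
$$
The variable $|z(v)|^2$ has the beta distribution with parameters $1$ and $m/2-1$. By Bernoulli's inequality,
$$
\mu_b^{-1}=\prod_{s=1}^b\Big(1+\frac{m/2-1}{s}\Big)\le(r+1)^{m/2-1}.
$$
Finally, with $t=b/r$,
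$$
\binom rb t^b(1-t)^c\,z^b\bar z^c=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm il\theta}\big(te^{\mathrm i\theta}z+(1-t)e^{-\mathrm i\theta}\bar z\big)^r\,d\theta.\tag{6}
$$
The coefficient on the left is the largest atom of a binomial distribution, so it is at least $1/(r+1)$. For $z=z(v)$, the expression raised to the power $r$ is $w^{\mathrm T}v$ for some $w\in B$ not depending on $v$, because $|z(v)|\le\|v\|$.

Substituting (5) and (6) into (4) gives the measure. Since $|z(u)|\le1$ and $\sum_l\dim\mathcal H_l\le(r+1)^{m-1}$, its total variation is at most $(r+1)^{(m-1)+(m/2-1)+1}\le(r+1)^{2m}$. $\square$

The third lemma explains the choice of $\rho_a$.

**Lemma 3.4** *Let $|a|\le1$, and let $\zeta$ have density $\rho_a$. Then $\mathsf E\zeta=0$, and $\zeta$ can be realized as a $24$-Lipschitz function of a standard real Gaussian variable. Moreover, there is a function $\omega_a$ with $|\omega_a|\le e^{-(1-|a|^2)/4}$ such that*
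$$
a\,g(-\bar a)+g'(-\bar a)=\mathsf E[\omega_a(\zeta)g(\zeta)]\tag{7}
$$
*for every holomorphic polynomial $g$ in one variable.*

*Proof.* Let $\ell_r$ be the left side of (7) for $g(z)=z^r$. Then $\ell_0=a$, $\ell_1=1-|a|^2$ and $\psi_a(z)=\sum_{r\ge2}\ell_rz^{-r}$. Integrating over the circle gives $\mathsf E\zeta=0$, and $\mathsf E\zeta^r=\bar a\ell_r$ for $r\ge2$. Put
$$
\omega_a(z)=a+(1-|a|^2)\,\frac{z^{-1}+\psi_a(z)}{\rho_a(z)}.
$$
Then $\mathsf E[\omega_a(\zeta)\zeta^r]$ equals $a$ for $r=0$, equals $1-|a|^2$ for $r=1$, and equals $|a|^2\ell_r+(1-|a|^2)\ell_r=\ell_r$ for $r\ge2$. This proves (7).

The fraction has modulus at most $(1/8+1/20)/0.9<1/4$. Since $|a|\le1-(1-|a|^2)/2$, we obtain $|\omega_a|\le1-(1-|a|^2)/4$, which gives the stated bound.

To realize $\zeta$, apply the Gaussian distribution function and then the inverse distribution function of $\arg\zeta$. The resulting map into the circle has Lipschitz constant at most $8\cdot(2\pi/0.9)/\sqrt{2\pi}<24$. $\square$

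### 3.2 Analysis of Algorithm SR

For $I\subseteq\{1,\dots,d\}$, let $q^I$ denote the list $(q^i)_{i\in I}$, and define $p^I$ similarly. Let $u^{[r]}$ denote $r$ copies of $u$. For $0\le j\le d$, set
$$
R_j(w,u)=\sum_{|I|=j}\Big(\prod_{i\notin I}w^{\mathrm T}p^i\Big)F(u^{[d-j]},q^I).
$$

The next estimate rests on a cancellation among the $q^i$. For vectors in a small spherical cap, a related cancellation is obtained by barycentric recentering in [15].

**Proposition 3.5** *Fix $j$, a point $w\in B$ and a unit vector $u\in L$. With probability at least $2^{-k-4}$ over Step 2,*
$$
\|f\|_V\ge e^{\tau/8-2A}\,|R_j(w,u)|.
$$

*Proof.* The matrix $W=\operatorname{Re}w\,(\operatorname{Re}w)^{\mathrm T}+\operatorname{Im}w\,(\operatorname{Im}w)^{\mathrm T}$ has rank at most two, and its eigenvalues lie in $[0,1]$ because $w\in B$. Thus $\sum_i|a_i|^2=\operatorname{tr}(WM(X))\le\lambda_1+\lambda_2$, that is,
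$$
\sum_i(1-|a_i|^2)\ge\tau.\tag{8}
$$
For $j=0$, this gives $|R_0|=|f(u)|\prod_i|a_i|\le e^{-\tau/2}\|f\|_V$, which suffices.

Now let $j\ge1$, and define a form of degree $j$ on $\mathbb C^d$ by
$$
G(c)=F\big(u^{[d-j]},(Qc)^{[j]}\big).
$$
Differentiation gives
$$
j!\,R_j(w,u)=\Big[\prod_{i=1}^d(a_i+\partial_i)\,G\Big](0).
$$
We may therefore assume $G\not\equiv0$, which implies $\tau>0$.

*Recentering.* Since $L$ is invariant under $M(X)$, we have $\sum_iq^i(p^i)^{\mathrm T}=0$. Multiplying by $\bar w$ gives $Q\bar a=0$. Hence $G(c-\bar a)=G(c)$ for all $c$, and the derivatives above may be evaluated at $-\bar a$ instead of $0$. Applying (7) in each variable and using (8), we obtain
$$
j!\,|R_j(w,u)|\le e^{-\tau/4}\,\mathsf E|G(\zeta)|.\tag{9}
$$
It remains to replace this expectation by a value that occurs with constant probability.

*The choice of $\zeta$.* Put $\Phi(c)=\|G(c+24\xi)\|_2>0$, where the norm is taken over $\xi$. Since $G$ is holomorphic, $G(c)=\mathsf EG(c+24\xi)$, so $|G(c)|\le\Phi(c)$.

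The monomials $\xi^\nu$ are orthogonal, with squared norms $\nu!$. Every holomorphic polynomial $g$ of degree at most $j$ thus satisfies $\sum_i\|\partial_ig(\xi)\|_2^2\le j\|g(\xi)\|_2^2$. Applying this to $g(\xi)=G(c+24\xi)$ gives, for $v\in\mathbb C^d$,
$$
\Big|\frac{d}{dt}\Phi(c+tv)\Big|_{t=0}\le\frac1{24}\Big\|\sum_iv_i\partial_ig(\xi)\Big\|_2\le\frac{\sqrt j}{24}\,\|v\|\,\Phi(c).
$$
By Lemma 3.4, $Y=\ln\Phi(\zeta)$ is therefore a $\sqrt j$-Lipschitz function of a standard real Gaussian vector. By (F2) and Chebyshev's inequality, with probability at least $3/4$,
$$
\Phi(\zeta)\ge e^{\mathsf EY-2\sqrt j}\ge e^{-j/2-2\sqrt j}\,\mathsf E\Phi(\zeta).
$$
The $\zeta_i$ are independent, centered and of modulus $8$, so $\mathsf E\|Q\zeta\|^2=64\sum_i\|q^i\|^2\le64\tau$. Hence, with probability at least $1/2$, both
$$
\Phi(\zeta)\ge e^{-5j/2}\,\mathsf E|G(\zeta)|\qquad\text{and}\qquad\|Q\zeta\|\le16\sqrt\tau\tag{10}
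$$
hold.

*The choice of $\xi$.* Fix $\zeta$ satisfying (10). Put $g(\xi)=G(\zeta+24\xi)$, $p=k/j$ and $Z=|g(\xi)|^p$. By (2), $\mathsf EZ^2\le2^k(\mathsf EZ)^2$. The Paley–Zygmund inequality gives $Z\ge\mathsf EZ/2$ with probability at least $2^{-k-2}$. On this event,
$$
|g(\xi)|\ge2^{-j}\|g(\xi)\|_p\ge2^{-j}\max\{1,2j/k\}^{-j/2}\,\Phi(\zeta).\tag{11}
$$
The last step uses (2) if $p<2$, and monotonicity of moments otherwise.

The nonzero eigenvalues of $QQ^{\mathrm T}$ are among the $\lambda_l$ with $l>m$. Each is at most $\tau/(m-1)$, and their sum is at most $\tau$. With $\theta=(m-1)/(2\tau)$, it follows that
$$
\mathsf Ee^{\theta\|Q\xi\|^2}=\prod_{l>m}(1-\theta\lambda_l)^{-1}\le e^{2\theta\tau}.
$$
Thus $\operatorname{Prob}\{\|Q\xi\|^2>4\tau\}\le e^{-(m-1)}\le2^{-k-3}$.

Altogether, with probability at least $2^{-k-4}$, the bounds (10) and (11) hold and $\|\alpha+\mathrm i\beta\|\le16\sqrt\tau+48\sqrt\tau=64\sqrt\tau$.

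*Conclusion.* On this event, multilinearity and (F1) give
$$
|g(\xi)|\le(\|\alpha\|+\|\beta\|)^j\|f\|_V\le(2^{13}\tau)^{j/2}\|f\|_V.
$$
Combining this with (9)–(11), and recalling that $A=2^{15}e^5$, yields
$$
|R_j(w,u)|\le e^{-\tau/4}\,\frac{\big(A\tau\max\{1,2j/k\}\big)^{j/2}}{j!}\,\|f\|_V.
$$
If $2j<k$, the fraction is at most $e^{\sqrt{A\tau}}\le e^{2A+\tau/8}$. If $2j\ge k$, the inequalities $j!\ge(j/e)^j$ and $(t/j)^j\le e^{t/e}$ bound it by
$$
\Big(\frac{2e^2A\tau}{kj}\Big)^{j/2}\le e^{eA\tau/k}\le e^{\tau/8}.
$$
The proposition follows in both cases. $\square$

*Proof of Theorem 3.1.* Expand each $x^i=p^i+q^i$, and apply Lemma 3.3 to the forms $u\mapsto F(u^{[d-j]},q^I)$ on $L$. This gives
$$
F(X)=\sum_{j=0}^d\sum_{|I|=j}F(p^{I^c},q^I)=\sum_{j=0}^d\int R_j\,d\kappa_{d-j}.
$$
For some $j$, the maximum of $|R_j(w,u)|$ over $w\in B$ and unit $u\in L$ is therefore at least $(d+1)^{-2m-1}|F(X)|$. Fix such a $j$.

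Apply Lemma 3.2 to $R_j$ on the product of $B$ and the unit ball of $L$. Normalizing $u$ does not decrease $|R_j|$, so Step 1 attains half of this maximum with probability at least $(16d^2)^{-3m}$. Proposition 3.5 then applies to Step 2. By Lemma 3.2 on the unit ball of $V$, Step 3 gives $|f(y)|\ge\|f\|_V/2$ with probability at least $(4d^2)^{-3}$. Hence
$$
|f(y)|\ge\frac{e^{\tau/8}\,|F(X)|}{4e^{2A}(d+1)^{2m+1}}
$$
with probability at least $2^{-k-4}(16d^2)^{-3m}(4d^2)^{-3}$. Since $d\ge2$ and $A,k,m$ are absolute constants, the theorem follows. $\square$

## 4 Reducing the Loss by Pair Averaging

### 4.1 A Martingale of Feasible Solutions for (T)

Choose a pair $i<j$ uniformly at random, and let $c=(x^i)^{\mathrm T}x^j$. If $|c|<1$, set
$$
b_\pm=\frac{x^i\pm x^j}{\|x^i\pm x^j\|}.
$$
Obtain $X^+$ from $X$ by replacing $(x^i,x^j)$ with $(b_+,b_+)$, and $X^-$ by replacing it with $(b_-,-b_-)$. If $|c|=1$, set $X^+=X^-=X$. A *random averaging step* moves to $X^\pm$ with probability $(1\pm c)/2$.

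The move to $X^+$ is the one used in [6]. Allowing both moves gives a process analogous to Moran's model in population genetics [13]. We measure the distance from collinearity by
$$
\Delta(X)=\sum_{i,j=1}^d\Big(1-\big((x^i)^{\mathrm T}x^j\big)^2\Big)=d^2-\operatorname{tr}\big(M(X)^2\big).
$$

**Lemma 4.1** *Let $X'$ result from $X$ by a random averaging step. Conditionally on the chosen pair, $\mathsf EF(X')=F(X)$ for every $F$. Averaging also over the pair,*
$$
\mathsf E\Delta(X')=\Big(1-\frac2{d(d-1)}\Big)\Delta(X).
$$

*Proof.* Suppose $|c|<1$. Since $\|x^i\pm x^j\|^2=2(1\pm c)$, the symmetry of $F$ gives
$$
F(x^i,x^j,\cdots)=\tfrac{1+c}2F(b_+,b_+,\cdots)-\tfrac{1-c}2F(b_-,b_-,\cdots),
$$
which is the first assertion.

The vectors $b_\pm$ are orthonormal, and
$$
x^i(x^i)^{\mathrm T}+x^j(x^j)^{\mathrm T}=(1+c)b_+b_+^{\mathrm T}+(1-c)b_-b_-^{\mathrm T}.
$$
With $J=b_+b_+^{\mathrm T}-b_-b_-^{\mathrm T}$, the increment of $M$ is thus $(1-c)J$ with probability $(1+c)/2$, and $-(1+c)J$ otherwise. It has mean zero and mean squared Frobenius norm $2(1-c^2)$. Hence $\Delta$ decreases by $2(1-c^2)$ in expectation.

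Both conclusions also hold when $|c|=1$. The average of $2(1-c^2)$ over all pairs is $2\Delta(X)/(d(d-1))$. $\square$

The choice of pair matters. Algorithm KKT of [6] always averages the closest nonidentical pair, and this need not lead to collinear blocks.

**Example 4.2** Identify $\mathbb R^2$ with $\mathbb C$, and let $F=\operatorname{Re}(z_1z_2z_3z_4)$. Start from the unit vectors with angles $(\gamma,\gamma,2\gamma,-4\gamma)$, where $\gamma=1/10$. Averaging preserves the sum of the angles. Every iterate is therefore optimal for $(T)$, and MBI is never invoked. The first three angles stay in $[\gamma,2\gamma]$, with exactly two of them equal, and their gap halves at every step. The fourth block is never selected, so the angles converge to $(4\gamma/3,4\gamma/3,4\gamma/3,-4\gamma)$. Thus the collinearity asserted in Proposition 4.4(2) of [6] fails for this input.

### 4.2 Rounding from (T) to (H)

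Random averaging preserves the objective only in expectation, and that expectation could come from exponentially rare trajectories. We overcome this by recording *both* possible successors at every step. If a recorded solution has a large value, it can afford the loss of Algorithm SR. Stopping just before such a solution could be visited makes the martingale bounded.

**Algorithm OR: Oblivious Rounding**

0. *(Initialization).* Input $X_0=X$ and $\varepsilon\in(0,1)$. Start with an empty list, and set
$$K=d^{C_0},\qquad N=\Big\lceil\tfrac12d^2\ln\big(16d^3K^3/\varepsilon^3\big)\Big\rceil .$$
1. *(Averaging).* For $t=0,\dots,N-1$, obtain $X_{t+1}$ from $X_t$ by a random averaging step. Append both $X_t^+$ and $X_t^-$ to the list.
2. *(Comparison with the diagonal).* Let $z^1$ be the first block of $X_N$. Let $z^2,\dots,z^d$ be its other blocks, with signs changed so that $(z^1)^{\mathrm T}z^i\ge0$. For $i\ge2$, write $z^i-z^1=\eta_iv^i$ with $\eta_i\ge0$ and $\|v^i\|=1$, taking $v^i=z^1$ if $\eta_i=0$. Append to the list
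$$Y_i=(\underbrace{z^1,\dots,z^1}_{i-1},v^i,z^{i+1},\dots,z^d),\qquad i=2,\dots,d.$$
3. *(Output).* Choose uniformly among $2N+d$ options: return $z^1$, or return the output of Algorithm SR on one of the $2N+d-1$ entries of the list.

The algorithm never consults $f$. It uses at most one eigendecomposition. In addition, it uses an expected number of real arithmetic operations and elementary random draws that is polynomial in $n$, $d$ and $\ln(1/\varepsilon)$. Here $B$ and $\rho_a$ can be sampled by rejection, since $m$ is constant and $\psi_a$ is a rational function.

**Theorem 4.3** *There is an absolute constant $C$ such that, for all $n$, $d\ge2$, $\varepsilon\in(0,1)$, $X$ and $f$, the output of Algorithm OR satisfies*
$$
\operatorname{Prob}\big\{|f(y)|\ge(1-\varepsilon)|F(X)|\big\}\ge\delta_{d,\varepsilon}:=\frac{\varepsilon}{d^C\ln(2/\varepsilon)}.
$$

*Proof.* The case $F(X)=0$ is trivial. Otherwise rescale $f$ so that $F(X)=1$.

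Reveal all the chosen pairs in advance. By Lemma 4.1, $F(X_t)$ is a martingale, and both $X_t^\pm$ are known at time $t$. Let $\sigma$ be the first $t<N$ for which
$$
\max\{|F(X_t^+)|,|F(X_t^-)|\}\ge K,
$$
and let $\sigma=N$ if there is no such $t$. This is a bounded stopping time, so $\mathsf EF(X_\sigma)=1$.

Moreover, $|F(X_\sigma)|\le K$. This is clear if $\sigma=0$. Otherwise $X_\sigma$ is one of $X_{\sigma-1}^\pm$, and both of these have values of modulus less than $K$. It follows that
$$
\operatorname{Prob}\{F(X_\sigma)\ge1-\varepsilon/2\}\ge\frac{\varepsilon}{2K}.\tag{12}
$$

Next, $\eta_i^2=2(1-(z^1)^{\mathrm T}z^i)\le2\big(1-((z^1)^{\mathrm T}z^i)^2\big)$. By the Cauchy–Schwarz inequality, $(\sum_i\eta_i)^2\le d\,\Delta(X_N)$. Lemma 4.1 gives $\mathsf E\Delta(X_N)\le d^2e^{-2N/d^2}$, and hence
$$
\operatorname{Prob}\Big\{\sum_i\eta_i>\frac\varepsilon{2K}\Big\}\le\frac{4K^2d^3}{\varepsilon^2}e^{-2N/d^2}\le\frac\varepsilon{4K}.\tag{13}
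$$

By (12) and (13), with probability at least $\varepsilon/(4K)$ we have both $F(X_\sigma)\ge1-\varepsilon/2$ and $\sum_i\eta_i\le\varepsilon/(2K)$. Fix such an outcome of Steps 1 and 2. There are two cases.

Suppose that some entry $Y$ of the list has $|F(Y)|\ge K$. By Theorem 3.1, applying Algorithm SR to $Y$ gives $|f(y)|\ge1$ with probability at least $1/K$.

Suppose instead that there is no such entry. Then $\sigma=N$. By multilinearity,
$$
F(z^1,\dots,z^d)-f(z^1)=\sum_{i=2}^d\eta_iF(Y_i).
$$
Therefore $|f(z^1)|\ge|F(X_N)|-K\sum_i\eta_i\ge1-\varepsilon$.

In either case, one of the options in Step 3 succeeds with probability at least $1/K$. The total success probability is at least
$$
\frac{\varepsilon}{4K^2(2N+d)}.
$$
Substituting the values of $K$ and $N$ proves the theorem. $\square$

## 5 Lower Bounds and Applications

### 5.1 Lower Bounds

The success probability must decay polynomially in $d$, even in the plane.

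**Proposition 5.1** *Let $n=2$ and $0<r\le1$. Every oblivious rounding with ratio $r$ has success probability at most*
$$
\frac1d+\sqrt{\frac{\ln(2/r)}d}.
$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $X$ have blocks $z_j=e^{\mathrm i\pi j/d}$, $j=1,\dots,d$. Write a real form as $f=\sum_bc_bz^b\bar z^{d-b}$. The multilinear function of $z^b\bar z^{d-b}$, evaluated at $X$, is $\binom db^{-1}$ times the coefficient of $s^b$ in
$$
\prod_j(sz_j+\bar z_j)=\big(1-(-s)^d\big)\prod_j\bar z_j .
$$
Only $b=0$ and $b=d$ contribute, so $F(X)=2\operatorname{Re}\big(c_d\prod_jz_j\big)$.

Choose $\gamma\in(0,\pi/2)$ with $\cos^d\gamma=r/2$. Since $\cos\gamma\le e^{-\gamma^2/2}$, we have $\gamma^2\le2\ln(2/r)/d$. For $l=1,\dots,d$, put
$$
\phi_l=\frac{\pi(d+1)}{2d}+\frac{\pi l}d,\qquad f_l(e^{\mathrm i\theta})=T_d\Big(\frac{\cos(\theta-\phi_l)}{\cos\gamma}\Big),
$$
where $T_d$ is the Chebyshev polynomial. By its parity, this defines a form of degree $d$. Its coefficient $c_d$ is $e^{-\mathrm id\phi_l}/r$, so $r|F_l(X)|=2$.

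We have $|f_l(e^{\mathrm i\theta})|\le1$ unless $\theta$ is within $\gamma$ of $\phi_l$ modulo $\pi$. Any one direction is therefore successful for at most $1+2\gamma d/\pi$ of the $d$ forms. Averaging over $l$ proves the bound. $\square$

For each fixed ratio in $(0,1)$, the best dimension-free success probability is thus $d^{-\Theta(1)}$ as $d\to\infty$. Randomness is also necessary, even if adaptive evaluations of $f$ are allowed.

**Proposition 5.2** *Let $x^1,\dots,x^d$ be linearly independent. Suppose that a deterministic procedure accesses $f$ only through at most $2^{d-1}-2$ evaluations and then returns $y$. Then there is a form $f$ with $F(X)=1$ for which $f(y)=0$.*

*Proof.* Answer every query with zero. The queries and the output comprise fewer than $2^{d-1}$ points. By Ranestad and Schreyer [16], a product of $d$ independent linear forms is not a linear combination of fewer than $2^{d-1}$ powers of linear forms. Hence the symmetrization of $x^1\otimes\cdots\otimes x^d$ lies outside the span of the $d$-th tensor powers of these points. A linear functional that vanishes on this span and equals one on the symmetrization gives the required $F$. $\square$

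In particular, for independent blocks, $f$ can vanish in all but one of the $2^{d-1}$ directions in (1) while $F(X)\ne0$. Sampling the signs in (1) uniformly therefore has exponentially small worst-case success probability, whatever the ratio.

### 5.2 Applications

Since the rounding does not depend on the form, one list serves many forms.

**Corollary 5.3** *Fix $X$, numbers $\varepsilon,\eta\in(0,1)$, and forms $f_1,\dots,f_s$ of degree $d$. Run Algorithm OR independently $\lceil\delta_{d,\varepsilon}^{-1}\ln(s/\eta)\rceil$ times. With probability at least $1-\eta$, for every $l$ some output $y$ satisfies $|f_l(y)|\ge(1-\varepsilon)|F_l(X)|$.*

*Proof.* By Theorem 4.3, all runs fail for a given form with probability at most $\eta/s$. Apply the union bound. $\square$

With $s=1$, we evaluate $f$ at the outputs and keep the best. This rounds from $(T)$ to $(H)$ using a number of evaluations of $f$ that is polynomial in $d$, $1/\varepsilon$ and $\ln(1/\eta)$.

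We also obtain a version of Banach's theorem for tail probabilities, with no assumption on the distribution of the coefficients.

**Corollary 5.4** *Let $f$ be a random real form of degree $d$, and fix $X$. For all $t>0$ and $\varepsilon\in(0,1)$,*
$$
\operatorname{Prob}\{|F(X)|>t\}\le\delta_{d,\varepsilon}^{-1}\sup_{\|y\|=1}\operatorname{Prob}\{|f(y)|>(1-\varepsilon)t\}.
$$
*Moreover, for every $0<p\le1$,*
$$
\mathsf E|F(X)|^p\le6d^C\sup_{\|y\|=1}\mathsf E|f(y)|^p .
$$

*Proof.* Run Algorithm OR independently of $f$. Conditionally on any $f$ with $|F(X)|>t$, the output satisfies $|f(y)|>(1-\varepsilon)t$ with probability at least $\delta_{d,\varepsilon}$. Fubini's theorem gives the first inequality. For the second, take $\varepsilon=1/2$ and integrate against $pt^{p-1}\,dt$. The resulting constant is $2^{p+1}(\ln4)d^C\le6d^C$. $\square$

For comparison, identity (1) gives the tail inequality with $2^{d-1}$ in place of $\delta_{d,\varepsilon}^{-1}$ and $d!/d^d$ in place of $1-\varepsilon$. For $p\ge1$, the moment inequality follows from (F1) by duality, but that argument is unavailable for $p<1$.
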